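# How many essentially different fixed point clusters can a dataset have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahalanobis fixed point clusters with cutoff $c>p$ and at least $k$ out of $n$ points in $\mathbb R^p$ are counted, for fixed $p$ and $c$. Two clusters count as different if their Jaccard similarity is at most $1/2$, the value that defines dissolution. For $c>3p$ the maximum number has order $(n/k)^p$. For every $c<3p$ the exponent lies between $p^2/288-O(p)$ and $p(p+3)/4$. Sufficiently large clusters that withstand a fixed proportion of added points, in the sense of type II isolation robustness, and have pairwise similarity at most $1/3$, number $O((n/k)^p)$ for every $c>p$. The exponent $p$ is sharp, and so is the value $1/3$ if $c\le 2p$ and $p\ge384$.

## 1 Introduction

Hennig (2009) extended the dissolution point and isolation robustness (Hennig (2008)) to overlapping clusterings and applied them to fixed point clusters (FPCs; Hennig (2002, 2005), Hennig and Christlieb (2002)). Once overlap is allowed, robustness can result from abundance alone: a method that reports every subset never loses a cluster. Since FPC analysis reports all solutions of a fixed point equation, it is natural to ask how abundant these solutions are. How many FPCs of a given minimum size can there be, if each would count as a dissolved version of every other? And how many of them can be robust?

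No bound specific to this problem seems to have been published. FPCs are cut out by ellipsoids, so the shallow packing lemma (Ezra (2014), Dutta, Ezra and Ghosh (2016)) bounds their number by $O((n/k)^{\lfloor p(p+3)/4\rfloor})$. It is shown here that the true exponent is $p$ above an explicit cutoff, and of order $p^2$ below it. Sufficient robustness restores the exponent $p$ for every cutoff $c>p$. The upper bounds rest on a covering theorem for the means and covariance matrices of outlier-free subsets. This is related to list-decodable covariance estimation (Ivkov and Kothari (2022)), but it concerns fixed dimension and assumes no anti-concentration.

Section 2 defines separated families and robust clusters. Section 3 introduces FPCs and states the results, and Section 4 contains the proofs.

## 2 Separation and robustness concepts

### 2.1 Separated families of clusters

Points of a dataset $\mathbf x_n=\{x_1,\dots,x_n\}\subset\mathbb R^p$ are distinguished by their indexes, even if they coincide. The Jaccard similarity of two subsets is $\gamma(C,D)=|C\cap D|/|C\cup D|$.

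**Definition 1.** Let $0<s<1$. A family of subsets is **$s$-separated** if $\gamma(C,C')\le s$ for any two distinct members.

Put
$$\beta_s=\frac{2s}{1+s},\qquad c_s=\frac{p}{1-\beta_s}=p\,\frac{1+s}{1-s}.$$
Thus $c_{1/2}=3p$ and $\beta_{1/3}=1/2$. Note that
$$|C\cap C'|>\beta_s\max(|C|,|C'|)\ \Longrightarrow\ \gamma(C,C')>s, \tag{1}$$
with equivalence if $|C|=|C'|$.

### 2.2 Robust clusters

Let $E_n(\mathbf x_n)$ be the output of a clustering method. If $\mathbf x_{n+g}$ arises by adding $g$ points, $E_n^*(\mathbf x_{n+g})$ consists of the intersections of its clusters with $\mathbf x_n$. A cluster $C$ is dissolved if no member of $E_n^*(\mathbf x_{n+g})$ has similarity above $1/2$ with $C$. Its dissolution point is $g/(|C|+g)$ for the smallest $g$ that permits this.

**Definition 2.** Let $\epsilon>0$ and $0<\beta<1$. A cluster $C$ is **$\epsilon$-robust at level $\beta$** if, whenever $g\le\epsilon|C|$ points are added, some $D\in E_n^*(\mathbf x_{n+g})$ satisfies $D\subseteq C$ and $|D|>\beta|C|$.

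For $\beta=1/2$ this is what isolation robustness of type II requires of an isolated cluster (Hennig (2009), Definition 2). It implies a dissolution point above $\epsilon/(1+\epsilon)$. Isolation is not assumed here.

## 3 Fixed point clusters

### 3.1 Definition and parameter space

Fix a cutoff $c>p$; the usual choice is $c=\chi^2_{p;1-\alpha}$. Write $\tilde x=(1,x^t)^t$. For a nonempty subset $D$ and an affine function $f$, let
$$M(D)=\frac1{|D|}\sum_{x\in D}\tilde x\tilde x^t,\qquad \|f\|_D^2=\frac1{|D|}\sum_{x\in D}f(x)^2 .$$
Then $\|f\|_D^2$ is the quadratic form of $M(D)$ in the coefficients of $f$.

Let $\mathcal M$ be the set of positive semidefinite matrices of order $p+1$ with first entry $1$. Each $M\in\mathcal M$ encodes a mean $\mu$ and a covariance matrix $S$. Its *flat* is $\mu+\operatorname{range}(S)$. The squared Mahalanobis distance $d_M^2(x)$ is $(x-\mu)^tS^+(x-\mu)$ on the flat and $\infty$ elsewhere. By the Cauchy–Schwarz inequality,
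$$d_M^2(x)\le b-1\iff \tilde x\tilde x^t\preceq bM. \tag{2}$$
The *domain* of $M$ is $\{d_M^2\le c\}$, and $D(M)$ is the set of data points in it.

**Definition 3.** A nonempty $C\subseteq\mathbf x_n$ is an **FPC** if $C=D(M(C))$. A nonempty subset $D$ is **$b$-bounded** if $\tilde x\tilde x^t\preceq bM(D)$ for all $x\in D$.

From now on, $E_n(\mathbf x_n)$ is the collection of all FPCs. Singular FPCs are included, with the same cutoff $c$. Every FPC is $(c+1)$-bounded. The iteration $C\mapsto D(M(C))$ reaches an FPC in finitely many steps (Hennig and Christlieb (2002)); this will only be used with nonsingular iterates.

Parameters are compared in the Thompson metric
$$\rho(M,M')=\inf\{r\ge0:\ e^{-r}M\preceq M'\preceq e^rM\},$$
which is finite exactly when $M$ and $M'$ have the same flat. Consider the matrices with a given flat of dimension $q$. The affine group of the flat acts on them transitively and isometrically, and preserves the measure
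$$d\lambda=(\det S)^{-(q+2)/2}\,d\mu\,dS .$$
For $q=0$, $\lambda$ is a unit point mass. A ball of radius $R>0$ is compact and has positive finite measure depending only on $q$ and $R$. Comparing volumes gives:

**(B)** A ball of radius $R$ contains a bounded number of points at mutual distances above $r$, and is covered by a bounded number of balls of radius $r$. The bounds depend only on $p,R,r$.

Let $P=p(p+3)/2$, the dimension of $\mathcal M$. The letter $K$ denotes positive constants, not always the same, that depend only on the fixed parameters among $p,c,s,\beta,b,r,\delta$. They never depend on $n,k,\epsilon$ or the data.

### 3.2 Counting results for fixed point clusters

**Theorem 1.** *Let $b\ge1$, $r>0$ and $0<k\le n$. The matrices $M(D)$ of all $b$-bounded subsets of $\mathbf x_n$ with $|D|\ge k$ can be covered by $K(n/k)^p$ balls of radius $r$.*

Representing each subset by a sampled simplex would give the exponent $p+1$. The theorem removes the extra factor $n/k$.

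**Corollary 1.** *Let $\delta>0$. At most $K(n/k)^p$ FPCs $C$ with $|C|\ge k$ satisfy $d^2_{M(C)}>c+\delta$ at all other data points.*

For integers $1\le k\le n$, let $A(n,k)$ be the maximum size of an $s$-separated family of FPCs with at least $k$ points each, over all datasets of size $n$. Put
$$e_1=\frac12\Big\lfloor\frac p3\Big\rfloor\Big\lfloor\frac p{48}\Big\rfloor-\frac p4,\qquad e_2=\Big(1-\frac c{c_s}\Big)\,p\,\Big\lfloor\frac{p-1}4\Big\rfloor-2p .$$

**Theorem 2.** *Let $c>p$ and $0<s<1$. The following hold, the lower bounds for $n/k\ge K$.*

*(a) $K^{-1}(n/k)^p\le A(n,k)\le K(n/k)^{\lfloor P/2\rfloor}$.*

*(b) If $c>c_s$, then $A(n,k)\le K(n/k)^p$.*

*(c) If $c<c_s$, then $A(n,k)\ge K^{-1}(n/k)^{\max(e_1,e_2)}$.*

The exponent $e_1=p^2/288-O(p)$ does not depend on $c$, and it exceeds $p$ for $p\ge384$. In these dimensions the exponent therefore jumps at $c=c_s$. Away from the threshold, $e_2$ is better. For $c=\chi^2_{p;1-\alpha}$ with fixed $\alpha<1/4$ and $p\to\infty$, it equals $(\beta_s+o(1))p^2/4$, while the upper exponent is $(1+o(1))p^2/4$. For $p\le2$ the two bounds in (a) have the same order.

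Hennig (2009, Theorem 1) derives robustness, for $p=1$, from having few points near the border of the domain. The next lemma goes in the opposite direction: the border of a robust cluster must have room to move. Let $U(C)$ be the set of $M\in\mathcal M$ for which $D=D(M)$ satisfies
$$D\subseteq C,\quad |D|>\beta|C|,\quad D\text{ is }2(c+1)\text{-bounded},\quad \rho(M,M(D))\le\log2 .$$
This is a Borel set involving finitely many flats, over which $\lambda$ is summed.

**Lemma 1.** *If $C$ is $\epsilon$-robust at level $\beta$, with $\epsilon\le1$ and $\epsilon|C|\ge K$, then $\lambda(U(C))\ge\epsilon^P/K$.*

Define $A_{\epsilon,\beta}(n,k)$ like $A(n,k)$, admitting only FPCs that are $\epsilon$-robust at level $\beta$.

**Theorem 3.** *Let $c>p$ and $s,\beta\in(0,1)$.*

*(a) If $\beta\ge\beta_s$, $\epsilon\le1$ and $k\ge K/\epsilon$, then $A_{\epsilon,\beta}(n,k)\le K\epsilon^{-P}(n/k)^p$.*

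*(b) There is $\epsilon_0=\epsilon_0(p,c,s,\beta)>0$ such that $A_{\epsilon_0,\beta}(n,k)\ge K^{-1}(n/k)^p$ for $n/k\ge K$. If $\beta<\beta_s$ and $c<c_s$, the same holds with exponent $e_1$.*

Thus, for $p\ge384$, $c\ne c_s$, fixed small $\epsilon$ and large $k$, robust FPCs have exponent $p$ exactly when $c>c_s$ or $\beta\ge\beta_s$. With $s=\beta=1/2$, part (b) also shows that the jump at $c=3p$ persists among FPCs whose dissolution points are bounded away from zero.

**Example 1.** Let $c=\chi^2_{p;0.99}$, which exceeds $3p$ for $p\le5$. For $p=5$ and $s=1/2$ the exponent is $5$, whereas the general packing bound gives $10$. For $p=100$, $c=135.81$, and the exponent lies between $1113$ and $2575$. With $s=1/3$ it is still at least $570$. It drops to exactly $100$ if only large FPCs that are $\epsilon$-robust at level $1/2$ are counted, for fixed small $\epsilon$. These are worst-case exponents, and no attempt is made to control the constants.

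The case $c=c_s$ and the exact exponent below $c_s$ for $p\ge3$ remain open. Theorem 3(a) uses the type II requirement $D\subseteq C$. It is not claimed under a lower bound on the dissolution point alone.

## 4 Proofs

The symbol $\asymp$ means equality up to factors $K$. A simplex is a nonempty affinely independent set of points.

**Proposition 1.** *The matrices $M(\sigma)$ of all simplices $\sigma$ among $N$ points in $\mathbb R^p$ can be covered by $KN^p$ balls of radius $K$.*

**Proof:** At most $pN^p$ simplices have $p$ or fewer points, so let $\sigma=\{x_0,\dots,x_p\}$. Write $x=(u,t)$ with $u\in\mathbb R^{p-1}$. Call a set $\tau$ of $p$ points *elemental* if its projections $u$ are affinely independent. Let $\ell_\tau$ be the affine function of $u$ that interpolates $t$ on $\tau$.

The projections of $\sigma$ satisfy a relation $\sum a_i\tilde u_i=0$, unique up to scale. Number the points so that $|a_0|\ge|a_1|\ge\cdots$. Since $\sum a_i=0$, we have $|a_1|\ge|a_0|/p$. Hence $\tau_0=\sigma\setminus\{x_0\}$ and $\tau_1=\sigma\setminus\{x_1\}$ are elemental. For affine $g(u)$ and $j=0,1$, the relation gives $|g(u_j)|\le p\sum_{i\ne j}|g(u_i)|$. Therefore
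$$\|g\|_{\tau_0}\asymp\|g\|_\sigma\asymp\|g\|_{\tau_1}. \tag{3}$$

Write an affine function on $\mathbb R^p$ as $f=\xi(t-\ell_{\tau_0}(u))+g(u)$, and let $\psi=\ell_{\tau_1}-\ell_{\tau_0}\ne0$. Then $f=g$ on $\tau_0$, and $f(x_0)=\xi\psi(u_0)+g(u_0)$. As $\psi$ vanishes at $u_2,\dots,u_p$, we have $|\psi(u_0)|=\sqrt p\,\|\psi\|_{\tau_1}$. With (3),
$$\|f\|_\sigma\asymp\|g\|_{\tau_0}+|\xi|\,\|\psi\|_{\tau_0}. \tag{4}$$

Among the moment matrices of the projected elemental sets, choose a maximal family at mutual distances above $1$. Each member $\Pi$ defines a Euclidean norm $\|\cdot\|_\Pi$ on the $p$-dimensional space of affine functions of $u$. Let $\mathcal T_\Pi$ consist of the elemental sets whose projected moment matrix is within distance $R$ of $\Pi$. By (3), $R=R(p)$ can be chosen so that $\tau_0$ and $\tau_1$ always belong to a common $\mathcal T_\Pi$. By (B), $\sum_\Pi|\mathcal T_\Pi|\le KN^p$.

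Apply the well-separated pair decomposition of Callahan and Kosaraju (1995) to $\{\ell_\tau:\tau\in\mathcal T_\Pi\}$ in the norm $\|\cdot\|_\Pi$. It gives at most $K|\mathcal T_\Pi|$ ordered pairs $(V,V')$ of subsets with two properties. Every ordered pair of distinct points lies in some $V\times V'$, and both diameters are at most $h/4$, where $h=\operatorname{dist}(V,V')$.

Assign $\sigma$ to a triple $(\Pi,V,V')$ with $\tau_0,\tau_1\in\mathcal T_\Pi$, $\ell_{\tau_0}\in V$ and $\ell_{\tau_1}\in V'$. Fix $\ell_V\in V$ and write $f=\xi(t-\ell_V)+g_V$. Then $\|g-g_V\|_\Pi\le|\xi|h/4$ and $h\le\|\psi\|_\Pi\le3h/2$. So (4) becomes
$$\|f\|_\sigma\asymp\|g_V\|_\Pi+|\xi|h .$$
The right side depends on $\sigma$ only through the triple. Simplices with the same triple are thus at bounded distance, and there are at most $KN^p$ triples. ∎

**Proof of Theorem 1:** The sampling argument is in the style of Clarkson and Shor (1989). Draw $p+1$ independent batches of $\lceil n/k\rceil$ data points, uniformly with replacement.

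Fix a $b$-bounded $D$ with $|D|\ge k$ and a flat of dimension $q$. With probability at least $(1-1/e)^{p+1}$, every batch meets $D$. Given this, the first hits $z_0,\dots,z_p$ are independent and uniform on $D$.

Use coordinates on the flat with $M(D)=I$, so that $|\tilde z_i|^2\le b$. Then $Z=\det(\tilde z_0,\dots,\tilde z_q)$ satisfies $\mathbb EZ^2=(q+1)!$ and $Z^2\le b^{q+1}$. Hence $Z^2\ge1/2$ with probability at least $1/(2b^{q+1})$. In that case $\sigma=\{z_0,\dots,z_q\}$ has a moment matrix with trace at most $b$ and determinant at least $1/K$. So $\rho(M(\sigma),M(D))\le K$.

Proposition 1 covers the sampled simplices by $K(n/k)^p$ balls. After enlarging their radius to a constant $R$, each $M(D)$ is covered with probability at least $1/K$. Take a maximal family of the $M(D)$ at mutual distances above $2R$. Each ball contains at most one member, so taking expectations bounds the size of the family by $K(n/k)^p$. Maximality and (B) finish the proof. ∎

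**Proof of Corollary 1:** Choose $r$ with $(c+1)e^{2r}\le c+1+\delta$. By (2), two such FPCs with moment matrices in one ball of radius $r$ contain each other. Apply Theorem 1. ∎

**Proof of the upper bounds in Theorem 2:** For (b), choose $r$ with $c'=(c+1)e^{-2r}-1>c_s$. The average of $d^2_{M(C)}$ over an FPC $C$ is at most $p$. So a proportion of at least $1-p/c'>\beta_s$ of its points has $d^2_{M(C)}\le c'$. By (2), these points belong to every FPC $C'$ with $\rho(M(C),M(C'))\le2r$. The same holds with the roles exchanged, so (1) gives $\gamma(C,C')>s$. A ball of radius $r$ therefore accounts for at most one member of an $s$-separated family, and Theorem 1 applies.

For (a), we use the shallow packing lemma (Ezra (2014), Corollary 4.1; Dutta et al. (2016); for bounded $l$, Clarkson and Shor (1989)). It states that, for $1\le l\le n$, halfspaces cut from $n$ points in $\mathbb R^P$ at most $K(n/l)^{\lfloor P/2\rfloor}$ subsets of size at most $2l$ with pairwise symmetric differences at least $(1-s)l$.

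Every FPC is cut out by a nonsingular ellipsoid with no data point on its border, after slightly enlarging its domain. Mapping $x$ to its $P$ monomials of degrees one and two turns ellipsoids into halfspaces. Apply the lemma to the FPCs with sizes in $[l,2l)$, for $l=k,2k,4k,\dots$, and sum. ∎

**Proof of Lemma 1:** Put $b=2(c+1)$. Decreasing $\epsilon$ by a constant factor, assume $\epsilon\le\beta/b$. The points will be added at random, and the probability that a suitable FPC exists will be bounded by a volume, in the spirit of the Kac–Rice formula.

*Step 1: a bounded set of simplices.* Sets of the form $\{d_M^2\le c\}\cap\{f^2\ge\theta\}$, with $f$ affine, have VC dimension bounded in terms of $p$. By the net theorem of Haussler and Welzl (1987), there is $N\subseteq C$ with $|N|\le K$ that meets every such set containing at least $\beta|C|/(2b)$ points of $C$.

Let $M\in U(C)$ and $D=D(M)$. Since $D$ is $b$-bounded, for each $f$ at least $|D|/(2b)$ of its points satisfy $f^2\ge\|f\|_D^2/2$. Hence
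$$\max_{N\cap D}f^2\ge\|f\|_D^2/2 .$$
In particular, $N\cap D$ spans the flat of $D$, of dimension $q$, say. Let $\sigma\subseteq N\cap D$ be a $q$-dimensional simplex of maximum volume. All points of $N\cap D$ have barycentric coordinates in $[-1,1]$ with respect to $\sigma$. Therefore
$$\|f\|_D^2/2\le(q+1)^2\|f\|_\sigma^2\le(q+1)^2b\,\|f\|_D^2 .$$
So for every $M\in U(C)$ there is a simplex $\sigma\subseteq N\cap D(M)$ with $\rho(M,M(\sigma))\le R$, where $R$ is a constant.

*Step 2: the added points.* Do the following independently for every simplex $\sigma\subseteq N$. Choose coordinates on its flat in which $\sigma$ is a fixed regular simplex with mean $0$ and covariance matrix $I$. Draw $(\mu,S)$ uniformly from a fixed small neighbourhood of $(0,I/4)$, and let $W_\sigma\in\mathcal M$ be the corresponding matrix. The points $\mu+S^{1/2}x$, $x\in\sigma$, lie in the convex hull of $\sigma$ and have moment matrix $W_\sigma$. If $\sigma$ is a single point, use that point.

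Add $t=\lfloor\epsilon|C|/((p+1)2^{|N|})\rfloor$ copies of each of these points. At most $\epsilon|C|$ points are added in total. Since $\epsilon|C|$ is large, $t\ge\epsilon|C|/K$.

*Step 3: the surviving FPC.* For every outcome, the enlarged dataset has an FPC $D\cup G$, where $D\subseteq C$, $|D|>\beta|C|$, and $G$ consists of added points. Let $M=M(D\cup G)$, so that $D=D(M)$. As $|G|\le|D|/b$,
$$\sum_{x\in G}\tilde x\tilde x^t\preceq(c+1)|G|M\preceq\tfrac12|D|M .$$
It follows that $M/2\preceq M(D)\preceq2M$, and hence $M\in U(C)$. Take $\sigma$ from Step 1. Domains are convex, so $G$ contains all points added for $\sigma$. Moreover, $M$ belongs to
$$U_{\sigma,D}=\{M'\in U(C):\ D(M')=D,\ \rho(M',M(\sigma))\le R\}.$$

*Step 4: the probability.* Fix $\sigma$, $D$ and an index set $G$ that includes the points added for $\sigma$. Copies of a point enter an FPC together, so there are at most $K$ choices of $G$. Given the matrices drawn for all other simplices,
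$$M(D\cup G)=\text{const}+\theta W_\sigma,\qquad\theta=\frac{|\sigma|\,t}{|D|+|G|}\ge\frac\epsilon K .$$
The matrices with the flat of $\sigma$ form an open subset of an affine space of dimension at most $P$. In the coordinates of Step 2, $W_\sigma$ has bounded Lebesgue density on this space. On the ball of radius $R$ about $M(\sigma)$, Lebesgue measure is at most $K\lambda$. Consequently
$$\Pr\big(M(D\cup G)\in U_{\sigma,D}\big)\le K\epsilon^{-P}\lambda(U_{\sigma,D}).$$
By Step 3, one of these events always occurs. For fixed $\sigma$, the sets $U_{\sigma,D}$ are disjoint subsets of $U(C)$. Summing over $D$, and then over the boundedly many $\sigma$ and $G$, gives $1\le K\epsilon^{-P}\lambda(U(C))$. ∎

**Proof of Theorem 3(a):** If $M\in U(C)\cap U(C')$, then $D(M)\subseteq C\cap C'$, and (1) gives $\gamma(C,C')>s$. So the sets $U(C)$ of an $s$-separated family are disjoint. By Theorem 1, applied with $\beta k$ in place of $k$, their union has measure at most $K(n/k)^p$. By Lemma 1, each has measure at least $\epsilon^P/K$. ∎

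The lower bounds need a simple stability criterion, in the spirit of Hennig (2009, Theorem 1).

**Proposition 2.** *Let $b<c+1<b'$. Suppose that $C$ is $b$-bounded, $M(C)$ is nonsingular, and $d^2_{M(C)}>b'-1$ at all other data points. Then $C\in E_n^*(\mathbf x_{n+g})$ whenever $g\le\epsilon_1|C|$ points are added, where $\epsilon_1=\epsilon_1(b,b',c)>0$.*

**Proof:** Choose $\epsilon_1$ with $b(1+\epsilon_1)\le c+1$ and $(c+1)(1+\epsilon_1b')\le b'$. Let $G$ be a set of added points satisfying $\tilde x\tilde x^t\preceq b'M(C)$. Then
$$(1+\epsilon_1)^{-1}M(C)\preceq M(C\cup G)\preceq(1+\epsilon_1b')M(C).$$
So the domain of $M(C\cup G)$ contains $C$ and lies in $\{\tilde x\tilde x^t\preceq b'M(C)\}$. All iterates started from $C$ thus have the form $C\cup G$, and so does their limit. ∎

To obtain an exponent $e>0$, it suffices to construct, for a fixed $d$ and all large integers $L$, a dataset of at most $KL^d$ points with an $s$-separated family of at least $L^{de}/K$ FPCs. One then repeats every point $k$ times, chooses $L$ as large as $n$ allows, and fills up with remote points. This preserves the FPCs, their similarities and the hypotheses of Proposition 2. Nonpositive exponents need no proof beyond the next one.

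**Proof of the lower bounds with exponent $p$:** The construction adapts the grid of Elekes (2002). Fix $b\in(p+1,c+1)$ and a multiple $m$ of $p$ with $(p-1)/m\le s$. Place $m/p$ rational points very close to each vertex of a full-dimensional simplex in $\mathbb R^{p-1}$, so that any $p$ of the $m$ points are affinely independent. The vertex set is $p$-bounded, so these points can be taken to form a $(b-1)$-bounded set. Clearing denominators gives integer points $u_1,\dots,u_m$.

The data are the points $(u_a,t\pm\eta)$, for all $a$ and all integers $|t|\le KL$. For each of the $L^p$ affine functions $\ell$ with coefficients in $\{1,\dots,L\}$, let
$$C_\ell=\{(u_a,\ell(u_a)\pm\eta):\ a=1,\dots,m\}.$$
In the coordinates $(u,t-\ell(u))$, the matrix $M(C_\ell)$ is block diagonal with last entry $\eta^2$. So $C_\ell$ is $b$-bounded, and all other data points have squared distance at least $(1-\eta)^2/\eta^2$. For a small constant $\eta$, $C_\ell$ is an FPC, and Proposition 2 makes it robust at every level. Two different functions $\ell$ agree at no more than $p-1$ of the $u_a$, so the family is $s$-separated. This also shows that the exponent in Corollary 1 is sharp. ∎

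The remaining constructions use a common core together with many choices of points on the border. Let $v_1,\dots,v_m\in\mathbb R^p$ be unit vectors with $\sum v_av_a^t=(m/p)I$. Let $\nu\in(0,p/c)$ be rational, and put $w=c\nu/m$. Let $\mathcal Y$ be a finite set of tuples $y=(y_1,\dots,y_m)$ of vectors in $\mathbb R^p$, and let $Y_a=\{y_a:y\in\mathcal Y\}$. Define
$$B_y=w\sum_a(v_ay_a^t+y_av_a^t),\qquad Q_y=w\sum_ay_ay_a^t,\qquad R_a(y)=v_a^t(B_y^2-Q_y)v_a .$$

**Proposition 3.** *Suppose that there are $\kappa,\zeta>0$ such that, for every $a$:*

*(i) the vectors in $Y_a$ are orthogonal to $v_a$, have equal lengths, and are at mutual distances at least $\zeta$;*

*(ii) $v_a^tB_yv_a=0$ and $z^tB_yv_a=\kappa z^ty_a$ for all $y\in\mathcal Y$ and $z\in Y_a$;*

*(iii) $\max_{\mathcal Y}R_a-\min_{\mathcal Y}R_a<\kappa\zeta^2$.*

*Then some dataset of at most $K\max_a|Y_a|$ points has FPCs $C_y$, $y\in\mathcal Y$, of equal size. If $y$ and $y'$ agree at a proportion $\phi$ of the indexes, then*
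$$|C_y\cap C_{y'}|=(1-\nu+\nu\phi)|C_y| . \tag{5}$$
*All $C_y$ contain a common subset of relative size $1-\nu$ that satisfies the hypotheses of Proposition 2. Here $K$, $b$ and $b'$ depend only on $p,c,m,\nu$.*

**Proof:** For $z\in Y_a$, let $T_a(y,z)=|z|^2-2\kappa z^ty_a+R_a(y)$. By (i), this equals $\kappa|z-y_a|^2+R_a(y)$ plus a number depending only on $a$. By (iii), there are numbers $h_a$ with
$$T_a(y,y_a)<h_a<T_a(y,z)\qquad\text{for all }y\in\mathcal Y,\ z\in Y_a\setminus\{y_a\}. \tag{6}$$
For small $\eta>0$, put $\theta_a=1-\eta^2h_a/2$ and $x_{a,z}=\theta_av_a+\eta z$. Define $S_0$ by
$$c(1-\nu)S_0=I-w\sum_a\theta_a^2v_av_a^t .$$
As $\eta\to0$, $cS_0\to\xi I$, where $\xi=(1-c\nu/p)/(1-\nu)$. Since $c>p$ and $\nu<p/c$, we have $0<\xi<1$.

The data consist of all $\pm x_{a,z}$ with $z\in Y_a$, each taken $n_1$ times, and of a core $C_0$. The core consists of plus and minus the columns of $\sqrt p\,S_0^{1/2}$, each taken $n_0$ times. The multiplicities are chosen with $mn_1:pn_0=\nu:(1-\nu)$. Let $C_y$ consist of $C_0$ and all copies of $\pm x_{a,y_a}$, $a=1,\dots,m$. Then (5) holds.

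The mean of $C_y$ is $0$, and its covariance matrix $S_y$ satisfies
$$cS_y=I+\eta B_y+\eta^2Q_y+O(\eta^3),\qquad (cS_y)^{-1}=I-\eta B_y+\eta^2(B_y^2-Q_y)+O(\eta^3).$$
By (i) and (ii),
$$c^{-1}d^2_{M(C_y)}(\pm x_{a,z})=1+\eta^2\big(T_a(y,z)-h_a\big)+O(\eta^3).$$
At the core points, $d^2_{M(C_y)}\to p\xi<c$. Only finitely many inequalities are involved, so by (6) every $C_y$ is an FPC once $\eta$ is small enough.

Finally, $d^2_{M(C_0)}$ equals $p$ on the core and tends to $c/\xi>c$ at all other data points. This gives the last assertion. ∎

**Proof of Theorem 2(c), exponent $e_2$:** Assume $e_2>0$. Polygons in orthogonal planes are used as in the construction of Lenz (see Erdős (1960)).

Let $r=\lfloor(p-1)/4\rfloor$, and let $\mathbf e_i$, $i\in\mathbb Z_p$, be the standard basis. The indexes are $a=(i,j)$ with $i\in\mathbb Z_p$ and $1\le j\le r$, so $m=pr$. Put $v_a=\mathbf e_i$. Let $y_a$ range over a regular $L$-gon on the unit circle of the plane spanned by $\mathbf e_{i+2j-1}$ and $\mathbf e_{i+2j}$. Then (i) holds with $\zeta=4/L$.

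The vector $B_y\mathbf e_i$ equals $w\sum_jy_{(i,j)}$ plus a combination of $\mathbf e_{i-2r},\dots,\mathbf e_{i-1}$. Since $4r<p$, condition (ii) holds with $\kappa=w$.

Put $l=\lceil(1-c/c_s)m\rceil$. As $l-1<(1-c/c_s)m$, a rational $\nu<p/c$ close to $p/c$ satisfies
$$1-\nu+\nu(l-1)/m\le1-p/c_s=\beta_s .$$
Each tuple agrees in $l$ or more places with at most $2^mL^{m-l}$ tuples. Greedy selection therefore gives $L^l/2^m$ tuples that pairwise agree in at most $l-1$ places.

The function $R_a$ is bounded by $K$ and depends on $a$ only through $i$. Divide the range of each of these $p$ functions into at most $KL^2$ intervals shorter than $\kappa\zeta^2$. By the pigeonhole principle, some set $\mathcal Y$ of at least $L^{l-2p}/K$ selected tuples satisfies (iii).

Proposition 3 gives that many FPCs among at most $KL$ points. They are $s$-separated by (5) and (1), and $l-2p\ge e_2$. ∎

**Proof of Theorems 2(c) and 3(b), exponent $e_1$:** Assume $e_1>0$. As $c<c_s$, there is a rational $\nu$ with $1-\beta_s<\nu<p/c$. If $\beta<\beta_s$, also require $\nu<1-\beta$. Put $r=\lfloor p/3\rfloor$ and $r'=\lfloor p/48\rfloor$, and fix an integer $J>p$ with
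$$1-\nu+\nu(r+r')/J\le\beta_s . \tag{7}$$

We use the theorem of Forster (2002), see also Tyler (1987). Given $J>d$ vectors in $\mathbb R^d$, any $d$ of them independent, some invertible linear map followed by normalization to unit length makes their second moment matrix a multiple of $I$. Thus, for each $d\le p$, there are an invertible matrix $H_d$ and numbers $\omega_d(i)>0$ such that
$$\varphi_d(i)=\omega_d(i)H_d(1,i,\dots,i^{d-1})^t,\qquad i=1,\dots,J,$$
are unit vectors with $\sum_i\varphi_d(i)\varphi_d(i)^t=(J/d)I$.

Split $\mathbb R^p$ into orthogonal subspaces $V_j$, $j\in\mathbb Z_3$, of dimensions $p_j\ge r$. Since $16r'\le r$, each contains an isometric copy of $\mathbb R^{r'}\otimes\mathbb R^{16}$. The indexes are $a=(j,i,i')$ with $1\le i,i'\le J$, each repeated $p_j$ times. Put $v_a=\varphi_{p_j}(i)\in V_j$. Then $m=pJ^2$ and $\sum v_av_a^t=J^2I$, as required.

Let $F(i,i')$ be a polynomial with values in $\mathbb R^{16}$, of degree less than $r$ in $i$ and less than $r'$ in $i'$, with coefficients in $\{1,\dots,L\}$. There are $L^{16rr'}$ such polynomials. With $\omega_a=\omega_{p_j}(i)\,\omega_{r'}(i')$, define
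$$y_a=\omega_a\,\varphi_{r'}(i')\otimes F(i,i')\in V_{j+1}.$$
Each $y_a$ takes at most $KL^{16}$ values, at mutual distances at least $\zeta=\min_a\omega_a$. A nonzero polynomial of the given degrees vanishes on at most a proportion $(r+r')/J$ of the grid. So two different polynomials give tuples with $\phi\le(r+r')/J$.

To check (ii), let $\Pi_{i'}=\varphi_{r'}(i')\varphi_{r'}(i')^t\otimes I_{16}$, an orthogonal projection within $V_{j+1}$. The vector $\omega_aF(i,i')$ is a bilinear function of $\varphi_{p_j}(i)$ and $\varphi_{r'}(i')$. Hence there is a linear map $G_j:V_j\to\mathbb R^{r'}\otimes\mathbb R^{16}\subseteq V_{j+1}$, depending on $F$, with $y_a=\Pi_{i'}G_jv_a$. Extend it by zero on the other two subspaces. Summing over $i$, $i'$ and the repetitions gives
$$B_y=\kappa\sum_j(G_j+G_j^t),\qquad\kappa=wJ^2/r' .$$
Thus $B_yv_a$ is $\kappa G_jv_a\in V_{j+1}$ plus a vector in $V_{j-1}$. All vectors in $Y_a$ lie in the range of $\Pi_{i'}$, and (ii) follows.

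Conditions (i) and (iii) are obtained by the pigeonhole principle, as in Behrend (1946). The polynomial $|F|^2$ has fewer than $4rr'$ coefficients, all integers bounded by $KL^2$. Fixing them retains a proportion of at least $L^{-8rr'}/K$ of the polynomials. It makes the lengths in each $Y_a$ equal, so (i) holds.

Next, for each $j$, $R_a(y)/\omega_{p_j}(i)^2$ is a polynomial in $i$ of degree at most $2p_j-2$ that does not depend on $i'$. These three polynomials have fewer than $2p$ coefficients altogether, each bounded by $KL^2$. Confining each coefficient to an interval of sufficiently small constant length ensures (iii). This retains a further proportion of at least $L^{-4p}/K$.

Proposition 3 now yields at least $L^{8rr'-4p}/K=L^{16e_1}/K$ FPCs among at most $KL^{16}$ points. They are $s$-separated by (5), (7) and (1). If $\nu<1-\beta$, Proposition 2 applied to the common core shows that all of them are $\epsilon_1(1-\nu)$-robust at level $\beta$. ∎

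## References

BEHREND, F. A. (1946): On Sets of Integers Which Contain No Three Terms in Arithmetical Progression. *Proceedings of the National Academy of Sciences, 32, 331–332.*

CALLAHAN, P. B. and KOSARAJU, S. R. (1995): A Decomposition of Multidimensional Point Sets with Applications to k-Nearest-Neighbors and n-Body Potential Fields. *Journal of the ACM, 42, 67–90.*

CLARKSON, K. L. and SHOR, P. W. (1989): Applications of Random Sampling in Computational Geometry, II. *Discrete & Computational Geometry, 4, 387–421.*

DUTTA, K., EZRA, E. and GHOSH, A. (2016): Two Proofs for Shallow Packings. *Discrete & Computational Geometry, 56, 910–939.*

ELEKES, G. (2002): Sums versus Products in Number Theory, Algebra and Erdős Geometry. In: *Paul Erdős and His Mathematics II*. Bolyai Society, Budapest, 241–290.

ERDŐS, P. (1960): On Sets of Distances of n Points in Euclidean Space. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences, 5, 165–169.*

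EZRA, E. (2014): Shallow Packings in Geometry. arXiv:1412.5215.

FORSTER, J. (2002): A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity. *Journal of Computer and System Sciences, 65, 612–625.*

HAUSSLER, D. and WELZL, E. (1987): ε-Nets and Simplex Range Queries. *Discrete & Computational Geometry, 2, 127–151.*

HENNIG, C. (2002): Fixed Point Clusters for Linear Regression: Computation and Comparison. *Journal of Classification, 19, 249–276.*

HENNIG, C. (2005): Fuzzy and Crisp Mahalanobis Fixed Point Clusters. In: *Data Analysis and Decision Support*. Springer, Heidelberg, 47–56.

HENNIG, C. (2008): Dissolution Point and Isolation Robustness: Robustness Criteria for General Cluster Analysis Methods. *Journal of Multivariate Analysis, 99, 1154–1176.*

HENNIG, C. (2009): Dissolution and Isolation Robustness of Fixed Point Clusters. In: *Cooperation in Classification and Data Analysis*. Springer, Berlin.

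HENNIG, C. and CHRISTLIEB, N. (2002): Validating Visual Clusters in Large Datasets: Fixed Point Clusters of Spectral Features. *Computational Statistics and Data Analysis, 40, 723–739.*

IVKOV, M. and KOTHARI, P. K. (2022): List-Decodable Covariance Estimation. arXiv:2206.10942.

TYLER, D. E. (1987): A Distribution-Free M-Estimator of Multivariate Scatter. *Annals of Statistics, 15, 234–251.*
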